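# Worst-Case Regret of Fictitious Play in Ordinal Potential Games

Claude

*Autonomous unpublished manuscript*

We study simultaneous fictitious play in 2-person ordinal potential games with payoffs in $[0,1]$. With at most $m$ strategies per player, the worst-case logarithmic time average of the sum of the two regrets is $1-(1+o(1))\sqrt{2/m}$ as $m\to\infty$. The lower limit of this sum never exceeds $15/16$. Yet for every $\varepsilon>0$ there is an open set of large games of this kind in which, from a suitable first move, one player's regret eventually stays above $1/2-\varepsilon$. *Journal of Economic Literature* Classification Numbers: C72, C73.

## INTRODUCTION

Two players meet repeatedly in a finite game. They move simultaneously, and each picks a pure best reply to the empirical distribution of the other's past moves. This is the usual version of Brown's fictitious play [3]. By a player's *regret* we mean what he would gain by replacing his own empirical distribution with a best reply to his opponent's. Let $a_t$ be the sum of the two regrets after $t$ stages. The beliefs converge to equilibrium exactly when $a_t\to0$.

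Monderer and Shapley [9] proved convergence for identical payoffs by showing that $\sum a_t/t<\infty$. They conjectured that, with two players, convergence survives increasing transformations of the payoffs that may depend on the opponent's move. The games so obtained are the ordinal potential games of [10]. Berger proved convergence in nondegenerate games of this class for alternating moves [1] and in continuous time [2]. These results rest on the improvement principle of Monderer and Sela [8], which says nothing about the potential when both players switch at once.

To measure how much of the Monderer–Shapley estimate survives, let the payoffs lie in $[0,1]$ and put

$$\bar a_T=\frac1{\log T}\sum_{t\le T}\frac{a_t}{t}.$$

For arbitrary games, Conitzer [4] showed that each regret is at most $(t+1)/2t$. Goldberg, Savani, Sørensen, and Ventre [7] constructed, for every $\delta>0$, symmetric $m\times m$ games in which both regrets stay above $1/2-O(m^{-1+\delta})$. Their games have no pure equilibrium, and hence no ordinal potential.

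In this note we show that the supremum of $\limsup\bar a_T$, over ordinal potential games with at most $m$ strategies per player and over all first moves, is

$$1-(1+o(1))\sqrt{2/m}$$

(Theorems A and C). We also show that $\liminf a_t\le15/16$, whatever the size of the game (Theorem B). Both upper bounds fail for arbitrary games, by [7].

On the other hand, an ordinal potential does not improve Conitzer's constant $1/2$ for a single player, even if a null set of games is discarded (Theorem D). So the conjecture fails, and by the largest possible margin. Our examples start from specified first moves. The constant $\sqrt2$ is obtained with symmetric games, and we do not claim it for open sets.

We borrow two ideas from [7]. The first is a cycle of slowly lengthening runs in which abandoned strategies do badly. The second is that reusing a strategy lowers regret. Persistent simultaneous switching appears in [9, Remark 2], and Foster and Young [6] used it to obtain nonconvergence in a coordination game.

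## 1. FICTITIOUS PLAY

Let $(A,B)$ be a bimatrix game, with payoffs extended bilinearly to mixed strategies. An *improvement* is a unilateral change of pure strategy that strictly benefits the mover. An *ordinal potential* is a function on pure profiles whose change under every unilateral move has the same sign as the mover's gain. A game with an ordinal potential has no cycle of improvements.

Given moves $(x_t,y_t)_{t\ge1}$, let $f_t$ and $g_t$ be the empirical distributions of the two players. The moves form a *fictitious play process* if $x_{t+1}$ is a best reply to $g_t$ and $y_{t+1}$ is a best reply to $f_t$ for all $t\ge1$. Ties may be broken in any way. Put

$$v^1_t=\max_xA(x,g_t),\qquad v^2_t=\max_yB(f_t,y),$$

$$r^1_t=v^1_t-A(f_t,g_t),\qquad r^2_t=v^2_t-B(f_t,g_t),\qquad a_t=r^1_t+r^2_t.$$

In Sections 1 and 2 the payoffs lie in $[0,1]$, and we use logarithmic time. For real $u$, let $(x(u),y(u))$ be the moves at stage $\lceil e^u\rceil$, and set

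$$f(u)=\int_{-\infty}^ue^{w-u}x(w)\,dw,\qquad g(u)=\int_{-\infty}^ue^{w-u}y(w)\,dw.$$

Then $f(\log t)=f_t$ and $f'=x-f$ almost everywhere, and likewise for $g$. Define $v^i(u)$, $r^i(u)$, and $a(u)$ from these beliefs. With $\Lambda=\log T$ we have $\sum_{t\le T}a_t/t=\int_0^\Lambda a+O(1)$.

For a fixed row $x$, the function $Z_x(u)=e^u(1-A(x,g(u)))$ is nondecreasing and grows by at most 1 per stage. Hence $Z(u)=\min_xZ_x(u)=e^u(1-v^1(u))$ is nondecreasing, and

$$Z\le Z_x\le Z+1\quad\text{throughout every stage at which $x$ is played, endpoints included.}\tag{1.1}$$

The same holds for Player 2. Suppressing the argument $u$, define

$$c=[1-A(x,g)]+B(x,g)+[1-B(f,y)]+A(f,y).$$

All four terms are nonnegative.

**LEMMA 1.** *Every fictitious play process satisfies $\int_0^\Lambda c=2\int_0^\Lambda(1-a)+O(1)$.*

*Proof.* As in [9], we follow the payoff along the beliefs. The bounded function $A(f,g)$ has derivative

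$$A(x,g)+A(f,y)-2A(f,g).\tag{1.2}$$

By (1.1), $0\le v^1-A(x,g)\le e^{-u}$. Therefore $2\int r^1=\int[A(x,g)-A(f,y)]+O(1)$. Add the corresponding identity for Player 2. ∎

For $0\le\lambda<1$, let $A_\lambda$ be the zero-one matrix indicating the entries of $A$ that exceed $\lambda$, and define $B_\lambda$ likewise. Let $c_\lambda$ be $c$ computed with these matrices along the same process. Then $c=\int_0^1c_\lambda\,d\lambda$ and $c_{1/2}\le2c$.

**LEMMA 2.** *Suppose there is no improvement cycle. For every $\lambda$, the strategies of both players can be given distinct integer ranks $\rho$ so that*

$$E:=g\{\rho>\rho(x)\}+f\{\rho>\rho(y)\}\le c_\lambda.$$

*Moreover, $P_k:=f\{\rho\le k\}+g\{\rho\le k\}$ satisfies $P_k'\le E\le2$ for every $k$.*

*Proof.* Draw an arc from column $y$ to row $x$ if $(A_\lambda,B_\lambda)(x,y)=(1,0)$, and from $x$ to $y$ if this pair is $(0,1)$. A directed cycle $x^1\to y^1\to x^2\to y^2\to\cdots$ would give the improvement cycle $(x^1,y^1),(x^2,y^1),(x^2,y^2),\dots$. So we can choose $\rho$ increasing along arcs.

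If $\rho(y)>\rho(x)$, then $1-A_\lambda+B_\lambda\ge1$ at $(x,y)$. If $\rho(x)>\rho(y)$, then $1-B_\lambda+A_\lambda\ge1$ there. This gives $E\le c_\lambda$. Finally,

$$P_k'=\big(\mathbf 1_{\rho(x)\le k}-g\{\rho\le k\}\big)+\big(\mathbf 1_{\rho(y)\le k}-f\{\rho\le k\}\big),$$

and each bracket is at most the corresponding term of $E$. ∎

## 2. UPPER BOUNDS

To keep $c$ small, play must climb through the ranks. It then either lingers at each strategy or falls back often. The next proof charges for both.

**THEOREM A.** *For every $\varepsilon_0>0$ and all sufficiently large $m$, the following holds. If a 2-person game has payoffs in $[0,1]$, at most $m$ strategies per player, and no improvement cycle, then every fictitious play process satisfies*

$$\limsup\bar a_T\le1-(1-\varepsilon_0)\sqrt{2/m}.$$

*Proof.* Fix $0<\varepsilon<1/100$ and put $W=2\log(1/\varepsilon)$. Let $m$ and then $\Lambda$ be large, and write $I=\int_0^\Lambda c$. By Lemma 1 it suffices to prove

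$$I\ge(1-O(\sqrt\varepsilon))\,2\Lambda\sqrt{2/m}-O_\varepsilon(1).\tag{2.1}$$

We may assume $I\le3\Lambda/\sqrt m$. Choose $\lambda\le1-\sqrt\varepsilon$ with $\int_0^\Lambda c_\lambda\le I/(1-\sqrt\varepsilon)$, and take the ranks given by Lemma 2.

*Step 1: Typical times.* Consider pairs of times $w<u$ in $[0,\Lambda]$ with $u-w\le W$. Call a pair *rising* if both strategies played at $u$ outrank both played at $w$. Call it a *descent* if $\rho(y(w))>\rho(x(u))$ or $\rho(x(w))>\rho(y(u))$. The descents have area at most $e^W\int_0^\Lambda E=O_\varepsilon(\Lambda m^{-1/2})$.

Suppose a pair is neither rising nor a descent. Then one player's rank at $u$ is at most his own rank at $w$. For every $u'\in(w,u)$, one of $(w,u')$ and $(u',u)$ must therefore be a descent. Integrating over $u'$ shows that such pairs with $u-w\ge m^{-1/4}$ have area at most $2Wm^{1/4}$ times that of the descents. The pairs with $u-w<m^{-1/4}$ have area at most $\Lambda m^{-1/4}$. So all nonrising pairs together have area $O_\varepsilon(\Lambda m^{-1/4})$.

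Call $u\in[W,\Lambda-W]$ *typical* if the times that form a nonrising pair with $u$, in either order, have measure at most $\varepsilon^2$. By Markov's inequality, the typical times have measure at least $(1-\varepsilon)\Lambda$. If either player uses the strategy $z$ at a typical time $u$, then

$$P_{\rho(z)}(u)\ge2-4\varepsilon^2,\tag{2.2}$$

$$P_k(u+w)\le e^{-w}P_k(u)+2\varepsilon^2\qquad(k\le\rho(z),\ 0\le w\le W).\tag{2.3}$$

Suppose $z$ is played at two typical times a distance $w\le W$ apart. These inequalities give $e^{-w}\ge1-3\varepsilon^2$, so $w<\varepsilon$. The typical times at which $z$ is played therefore split into *clusters* of diameter at most $\varepsilon$, and points of different clusters are more than $W$ apart.

Let $n$ be the largest number of clusters belonging to one strategy. Let $G$ be the union of the intervals $[u,u+\varepsilon]$ over all typical $u$.

*Step 2: The cost of returning.* Take a strategy $z$ with $n$ clusters, and put $k=\rho(z)$. Let $u<u'$ belong to consecutive clusters of $z$. Then $P_k(u+W)\le4\varepsilon^2$ and $P_k(u')\ge2-4\varepsilon^2$. So there is an interval $(u_0,u_1)\subset(u+W,u')$ on which $\varepsilon<P_k<2-\varepsilon$, with $P_k(u_0)=\varepsilon$ and $P_k(u_1)=2-\varepsilon$.

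Let $w$ be a typical time in this interval. By (2.2), both ranks played at $w$ exceed $k$, so (2.3) applies at $w$. It rules out $u_1-w\ge W$, and then gives

$$2-\varepsilon\le e^{w-u_1}(2-\varepsilon)+2\varepsilon^2.$$

Thus $w>u_1-\varepsilon$. It follows that $(u_0+\varepsilon,u_1-\varepsilon)$ is disjoint from $G$. Since $P_k'\le2$, the function $P_k$ rises by at least $2-6\varepsilon$ across this interval. There are $n-1$ disjoint intervals of this kind, so Lemma 2 gives

$$\int_{[0,\Lambda]\setminus G}c_\lambda\ge(2-6\varepsilon)(n-1).\tag{2.4}$$

*Step 3: The cost of lingering.* For typical $w$, let $w^*$ be the supremum of the cluster of $x(w)$ that contains $w$. Then

$$\int_GA_\lambda(f,y)\ge e^{-\varepsilon}\int_{w\text{ typical}}\int_w^{w^*}A_\lambda(x(w),y(u))\,du\,dw.$$

We use the bound $A_\lambda\ge1-(1-A)/\sqrt\varepsilon$. On a cluster of measure $|C|$, the constant 1 contributes at least $|C|^2/2$ to the double integral. Player 1 has at most $mn$ clusters, so these contributions total at least $(1-\varepsilon)^2\Lambda^2/(2mn)$.

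For the other term, (1.1) gives

$$\int_w^{w^*}[1-A(x(w),y(u))]\,du\le e^{-w}[Z(w+\varepsilon)-Z(w)+1].$$

The right side is nonnegative for every $w$. Its integral over $[0,\Lambda]$ is $(e^\varepsilon-1)\int_0^\Lambda(1-v^1)+O(1)$. Treat $B_\lambda(x,g)$ in the same way, and note that $2-v^1-v^2\le c$. We obtain

$$\int_Gc_\lambda\ge e^{-\varepsilon}(1-\varepsilon)^2\frac{\Lambda^2}{mn}-2\sqrt\varepsilon\,I-O_\varepsilon(1).\tag{2.5}$$

Add (2.4) and (2.5). Since $2n+\Lambda^2/(mn)\ge2\Lambda\sqrt{2/m}$, inequality (2.1) follows. ∎

**THEOREM B.** *In a 2-person game with payoffs in $[0,1]$ and no improvement cycle, every fictitious play process satisfies $\liminf a_t\le15/16$.*

*Proof.* Write $\langle F\rangle(u)=\int_{-\infty}^ue^{2(w-u)}F(w)\,dw$. Put

$$b=2-v^1-v^2,\qquad \ell=A(f,y)+B(x,g),\qquad D=\limsup(1-a).$$

By (1.1) and (1.2),

$$c=b+\ell+o(1),\qquad1-a=(b-\langle b\rangle)+\langle\ell\rangle+o(1).$$

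Since $e^ub(u)$ is nondecreasing, $\langle b\rangle\le b$. Hence $\limsup\langle\ell\rangle\le D$. Also $\limsup b\le D+\frac12\limsup b$, so $\limsup\langle b\rangle\le D$. Lemma 2 with $\lambda=1/2$ now gives $\limsup\langle E\rangle\le4D$.

For real $k$, let $\chi(z)$ be $\rho(z)-k$ truncated to $[0,1]$. Let $H^1$ and $H^2$ be the means of $\chi$ under $f$ and $g$. The number $\liminf(H^1+H^2)$ depends continuously on $k$ and ranges from 2 to 0. Choose $k$ so that it equals 1.

At most one strategy has $0<\chi<1$. Therefore

$$E\ge H^2(1-\chi(x))+H^1(1-\chi(y))=H^1+H^2-(H^1H^2)'-2H^1H^2.$$

Thus $\langle E\rangle\ge\langle H^1+H^2\rangle-H^1H^2$. Along times at which $H^1+H^2\to1$, the right side is at least $\frac12-\frac14-o(1)$. Hence $D\ge1/16$. ∎

## 3. CLOCKS

Our examples are built on small games in which both players leave action 1 at a low but dependable frequency.

Fix a game $(A,B)$ and initial score vectors $p^*,q^*$. In an *$\eta$-play*, the scores $p,q$ start within $\eta$ of $p^*,q^*$. At each stage the players choose any $i\in\arg\max p$ and $j\in\arg\max q$. Then $A(\cdot,j)$ is added to $p$ and $B(i,\cdot)$ is added to $q$, with an arbitrary error of at most $\eta$ in each coordinate.

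For $0<\kappa\le\alpha\le1/100$, we call these data an *$(\alpha,\kappa)$-clock* if the following two conditions hold.

**(C1)** All payoffs and initial scores lie in $[-\alpha,\alpha]$. There is a one-to-one function $\Phi$ on profiles, smallest at $(1,1)$, such that every unilateral move that raises $\Phi$ gains at least $\kappa$.

**(C2)** There are $\varphi^1,\varphi^2\in[\kappa,\alpha]$ with the following property. In any $h$ consecutive stages of an $\eta$-play with $\eta\le\kappa$, the number of stages at which Player $i$ avoids action 1 is within $(\eta h+1)/\kappa$ of $\varphi^ih$.

A *symmetric clock* has $B=A^{\mathsf T}$, $p^*=q^*$, and $\varphi^1=\varphi^2$. For it, (C2) is required only of plays in which the two players always have the same scores and actions.

**LEMMA 3.** *For every $\alpha\in(0,1/100]$ there is a symmetric $2\times2$ clock with $\kappa=\alpha^2/4$.*

*Proof.* Take $p^*=0$ and

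$$A=\alpha\begin{pmatrix}0&1-\alpha\\ \alpha&0\end{pmatrix}.$$

Let $\Phi$ increase along the list $(1,1),(2,2),(1,2),(2,1)$. Up to an error of $2\eta$, the difference $p_2-p_1$ rises by $\alpha^2$ under action 1 and falls by $\alpha(1-\alpha)$ under action 2. It therefore stays in $[-\alpha,\alpha]$. So the number of uses of action 2 in $h$ stages is within $2+2\eta h/\alpha$ of $\alpha h$. ∎

The next lemma is needed only for the result on open sets.

**LEMMA 4.** *For every $\alpha\in(0,1/100]$ there is a $5\times5$ $(\alpha,\kappa)$-clock for some $\kappa>0$.*

*Proof.* For small $\delta>0$, define the columns of $A$ and the rows of $B$ and $\Phi$ as follows.

| $k$ | $A(\cdot,k)$ | $B(k,\cdot)$ | $\Phi(k,\cdot)$ |
|---|---|---|---|
| 1 | $\delta^8(0,5,7\delta,0,0)$ | $\delta^6(-1,0,0,0,0)$ | 1, 3, 4, 20, 21 |
| 2 | $\delta^7(-1,0,0,0,0)$ | $\delta^6(1,0,1,0,0)$ | 25, 5, 11, 6, 7 |
| 3 | $\delta^5(-9,0,1,1,0)$ | $\delta^4(0,-1,-1,0,0)$ | 24, 8, 12, 13, 14 |
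| 4 | $(10,-1-2\delta,-1-2\delta,-1,0)$ | $(-3,-3\delta^2,\delta^3,0,2\delta^2)$ | 2, 9, 16, 15, 17 |
| 5 | $\delta(10,-1,-1,-1,0)$ | $(2\delta^{-2},2,-1,0,-1)$ | 23, 22, 10, 19, 18 |

Inspection shows that every improvement raises $\Phi$.

Only score differences matter, so normalize $p_5=q_4=0$. Put $\Delta=p_3-p_4$, and let $Q$ be the box defined by

$$|p_1-9|\le1,\qquad|\Delta+5\delta|\le1.5\delta,\qquad|\delta^2q_1-1|,\ |q_2-1|\le0.04,$$

$$|p_2+1|,\ |p_4+1|,\ |q_3+2|,\ |q_5+2|\le0.01.$$

Let $(p^*,q^*)$ be its center. Start an error-free play anywhere in $Q$, and record the initial values

$$\xi=\delta^2q_1,\qquad z=p_2+5\xi\in[3.79,4.21],\qquad w=p_4,\qquad\omega=-q_5/2.$$

However ties are broken, play passes through the following *round*.

1. **(1,1)** is played until $q_1$ falls to $q_2$, which takes $(\xi+O(\delta^2))\delta^{-8}$ stages. Now $p_2=z+O(\delta^2)$ and $0<\Delta<4\delta$.

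2. **(1,2)** is played until $p_1$ falls to $p_2$, which takes between $3\delta^{-7}$ and $7\delta^{-7}$ stages. Now $-7/\delta\le q_1\le-2/\delta$, and $q_1$ stays negative until step 11.

3. **(2,2)** is played until $q_3$ reaches $q_2$. This takes $O(\delta^{-6})$ stages and moves $p$ by $O(\delta)$.

4. **(2,3)** is played until $p_3$ reaches $p_2$, which takes $O(\delta^{-5})$ stages. Now $0<q_3-q_2=O(\delta)$, $p_4=z+O(\delta)$, and
$$p_1+10p_4=2z+9w+O(\delta),\qquad\text{where }-1.51\le2z+9w\le-0.49.$$
This relation persists to the end of the round, and it keeps $p_1$ negative until step 11.

5. **(3,3)** is played until $q_3$ falls into $[-\delta^4,0]$. This takes $O(\delta^{-4})$ stages and moves $p$ by $O(\delta)$. From now on $0<p_3-p_2=O(\delta)$.

6. **(3,4)** is played once or twice, after which $-2\delta\le\Delta\le0$ and $-3\delta^4\le q_3<0$.

7. **(4,4)** is played exactly once, because it adds $\delta^3$ to $q_3$. Now $\Delta<0$ and $p_4\ge z-3-O(\delta)>0$.

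8. **(4,3)** is played until $q_5$ reaches $q_3$. This takes $(\omega+O(\delta))\delta^{-2}$ stages and moves $p$ by $O(\delta^3)$.

9. **(4,5)** is played until $p_4$ falls into $[-\delta,0]$, which takes $O(1/\delta)$ stages. Now $q_5>q_3>0$ and $(\delta^2q_1,q_2,q_3,q_5)=(-3\omega,-3\omega,0,0)+O(\delta)$.

10. **(5,5)** is played exactly once. It leaves every score other than $p_5$ and $q_4$ strictly negative.

11. **(5,4)** is played exactly once. Afterwards $-6\delta\le\Delta\le-4\delta$ and, up to $O(\delta)$,
$$(p_1,p_2,p_4)=(10+2z+9w,-1,-1),$$
$$(\delta^2q_1,q_2,q_3,q_5)=(4-3\omega,4-3\omega,-2,-2).$$

Fix $\delta$ so small that every such round ends in the interior of $Q$ and spends a share at least $1-\alpha$ of its stages at $(1,1)$. Let $T_0$ bound the length of a round.

There is $\eta_0>0$ such that every play from $Q$ with errors at most $\eta_0$ also begins with such a round and returns to $Q$. Otherwise, take counterexamples whose errors tend to zero. Pass to a subsequence with the same first $T_0$ moves and convergent starting points. The limit is an error-free play, so these moves begin with a round ending in the interior of $Q$, a contradiction. Shrinking $\eta_0$ if necessary, we conclude that all $\eta_0$-plays consist of rounds and have uniformly bounded score differences.

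Now add $\eta_0\Phi/50$ to both payoff matrices. Every move that raises $\Phi$ becomes a strict improvement, and the last conclusion still holds for $\eta\le\eta_0/2$.

Consider the affine map $g\mapsto Ag$ from the plane $\sum g_j=1$ to $\mathbb R^5$ modulo constant vectors. Both spaces have dimension four. Run a play with the same small error vector $\zeta$ added to $p$ at every stage. Bounded score differences force $Ag=-\zeta$ at every limit point $g$ of Player 2's empirical distribution. So the image of the map contains a neighborhood of zero, and the map is invertible.

Over any $h$ consecutive stages of an $\eta$-play, Player 2's empirical distribution has image $O(\eta+1/h)$. It is therefore within $O(\eta+1/h)$ of the preimage $g^*$ of zero. The description of a round shows that $\varphi^2=1-g^*_1$ lies in $(0,\alpha]$. The same argument applies to Player 1. Finally, scale the payoffs and initial scores into $[-\alpha,\alpha]$ and take $\kappa$ small. ∎

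## 4. LOWER BOUNDS

We now split action 1 of a clock into many labeled copies. Play will advance cyclically through the labels, and a label that has fallen behind will be penalized. There are two cases.

* If $d=1$, we use a symmetric clock, and both players have the labels $1,\dots,M$.
* If $d=2$, we use the clock of Lemma 4. Player 1 has the odd labels in $\{1,\dots,M\}$ and Player 2 has the even ones.

Here $M=dN$ is a multiple of 16. Let $0<\theta\le1/100$, and set

$$K=\frac{2M^2}{\kappa^2},\qquad\tau=\frac{100K}{\alpha\theta},\qquad\eta=\frac1\tau,\qquad\sigma=\frac{\eta^2}3,\qquad\beta=\frac{\sigma\kappa}{2M}.$$

We require

$$\theta N\ge4,\qquad(1+\theta/2)^{-M/8}\le\alpha\theta\beta/4.\tag{4.1}$$

Define an $N$-periodic function $L$ by $L(-1)=1$ and $L(k)=\theta k$ for $0\le k\le N-2$. Write $L_{jl}=L((j-l-1)/d)$.

Each player keeps his other clock actions and also receives a *starting strategy*, which always pays him $-1-3\alpha$. Any other strategy earns the clock payoff of the action it represents. Against the opponent's starting strategy, it earns that action's initial score instead. In addition, a player who uses label $j$ receives

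$$\begin{array}{ll}
\sigma\varphi j-\beta L_{jl}&\text{against label }l,\\
-\sigma(1-\varphi)j&\text{against an unlabeled clock action},\\
-\beta\tau L_{jl_0}&\text{against the starting strategy}.
\end{array}$$

Here $\varphi$ is the opponent's frequency from (C2), and $l_0\in\{-d,\dots,-1\}$ is congruent to $j-1$ modulo $d$. The terms in $\sigma$ determine the ordinal comparisons between unpenalized labels, but they nearly cancel over time. All the additions are at most $\eta/2$ in absolute value.

Finally, a player using label $j$ against label $l$ pays a *penalty* of 1 according to one of two schemes.

**(P1)** Either player pays when $d\le l-j\le M/8$.

**(P2)** Only Player 1 pays, and he does so when $l-j$ is congruent modulo $M$ to a number in $[d,M/8]$. This scheme is used only with $d=2$.

Call the resulting game $\Gamma$. A game is *nearby* if its payoffs differ from those of $\Gamma$ by less than $\beta\eta$ and, when $d=1$, it is symmetric.

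**LEMMA 5.** *The nearby games contain a nonempty relatively open set of ordinal potential games.*

*Proof.* We first show that $\Gamma$ has no improvement cycle. No improvement enters a starting strategy. So on a cycle involving one, only the other player could move, which is impossible.

By (C1), an improvement that changes a clock action raises $\Phi$. Indeed, $\eta<\kappa$, and penalties occur only at the clock profile $(1,1)$, where $\Phi$ is smallest. A cycle therefore stays at one clock profile. Both players must move, so that profile is $(1,1)$.

There, an unpenalized player can improve only by raising his label, since $\sigma\varphi>\beta M\ge\beta\max L$. Under (P2), this means that Player 2 cannot move on a cycle. Under (P1), a player holding the maximum of the two labels is unpenalized. The maximum thus never decreases, so it is constant on a cycle, and its holder cannot move. Hence there is no cycle.

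Choose a function $\Psi$ that increases along improvements. If $d=1$, replace it by $\Psi+\Psi^{\mathsf T}$. Perturb it, symmetrically if $d=1$, so that it has no ties in any row or column. Adding a small positive multiple of $\Psi$ to both payoffs gives a nearby game with ordinal potential $\Psi$. All the inequalities involved are strict, so they persist in a neighborhood. ∎

Consider fictitious play in a nearby game, beginning with the two starting strategies. If $d=1$, assume that both players break ties alike, so that they always make the same move. The starting strategies are strictly dominated and never recur.

We refer to labels by integers, called *levels*, read modulo $M$. Let $S_j(t)$ be the total payoff of label $j$ against the opponent's first $t$ moves, divided by $\beta$. Put $D_j=S_j-S_{j-d}$. A *leader* is a label with the greatest score among its owner's labels.

Set $t_0=1$, and let $t_{n+1}$ be the first $t>t_n$ with $D_{n+1}(t)\ge0$. *Epoch $n$* consists of the times $t_n\le t<t_{n+1}$, together with the moves chosen at those times. Write $s_n=t_n+\tau$.

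**LEMMA 6.** *(a) In epoch $n$ every leader is one of $n-d,\dots,n$, and $n-d$ can lead only when $t<t_n+4K$.*

*(b) Every epoch ends, and $|s_{n+1}/s_n-1-\theta|\le7\alpha\theta$.*

*Proof.* We use induction on time. Suppose (a) holds before time $t$, and let $t$ lie in epoch $n$. Give each label played so far the level supplied by (a). All estimates below concern stages up to $t$, and the epochs are treated in order.

*Step 1: The clock.* At every stage so far, each player has had a leader that was not penalized. If $d=2$, this is because opposing leaders differ by one level. If $d=1$, the label being played is a leader and is not penalized against itself.

Take the greatest total payoff of a label as the score of clock action 1, and the total payoffs of the other actions as their scores. These scores then form an $\eta$-play. By (C2), in $h$ consecutive stages after the first, a player makes at most $2\alpha h+K$ unlabeled moves. Over the same stages, the terms in $\sigma$ change each $S_j$ by at most $K(\eta h+1)$, and the perturbation of $\Gamma$ changes it by at most $\eta h$.

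The score difference between two labels of one player therefore changes by the contributions of $L$ and of the penalties, up to an error of at most

$$2K+\alpha\theta h/25.\tag{4.2}$$

In particular, if every labeled move of the opponent contributes at least 1, the difference gains at least

$$(1-3\alpha)h-3K.\tag{4.3}$$

*Step 2: Labels ahead.* Suppose $n<j\le n+M/2$ and no level $j-1$ or higher has yet been played. With $s=t+\tau$, we claim that

$$|D_j(t)+\theta s|\le3\alpha\theta s.\tag{4.4}$$

Count the opponent's first move as $\tau$ plays of level $l_0$. His labeled plays then have total weight between $(1-2\alpha)s-K-1$ and $s$.

If $n\ge M/8$, call the plays preceding epoch $n-M/8$ *old*. Their weight is at most $(1+\theta/2)^{-M/8}s$, by (b) for earlier epochs. Each contributes to $D_j$ an amount within $2/\beta$ of $-\theta$. By (4.1), the resulting error is at most $\alpha\theta s/2$.

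Every other labeled play has a level $l$ with $n-M/8-d\le l<j-1$. It penalizes neither $j$ nor $j-d$, and $1\le(j-l-1)/d\le N-2$. So it contributes exactly $-\theta$. Now (4.2) and $K\le\alpha\theta s/100$ give (4.4).

The claim applies to every $j\ge n+2$ in this range throughout epoch $n$, and to $j=n+1$ at time $t_n$. Later in the epoch, $D_{n+1}<0$ by definition. So no level in $(n,n+M/2]$ leads.

*Step 3: Length of an epoch.* During epoch $n$, a play of level $n$ contributes 1 to $D_{n+1}$. A play of level $n-d$ contributes $-\theta$, and there are at most $5K$ of these. In the first $h$ stages of the epoch, $D_{n+1}$ therefore gains between $(1-3\alpha)h-13K$ and $(1+\alpha)h+2K$. Comparison with (4.4) at time $t_n$ gives (b). In particular, every epoch lasts more than $10K$ stages.

*Step 4: Labels behind.* Let $\nu>-d$, with $t_\nu=1$ if $\nu\le0$. Consider $j=\nu-id$ for $1\le i<N/2$. Between $t_\nu$ and $t_{\nu+d}$, the opponent uses only the levels $\nu-1$ and $\nu+d-1$. Neither penalizes $\nu$. Each contributes at least 1 to $S_\nu-S_j$, because $L(0)=0$, $L(-1)=1$, and $L(k)\ge2$ for $-N/2\le k\le-2$. So (4.3) applies.

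At time $t_\nu$, the margin $S_\nu-S_j$ is at least 0 for $i=1$ and at least $4K$ for $i>1$. For $\nu\le0$ this holds because all the margins start above $\tau-1$. It passes from $\nu$ to $\nu+d$ because, at time $t_{\nu+d}$, all the margins of $\nu$ exceed $4K$ by (4.3), while $D_{\nu+d}\ge0$.

Apply this to each $\nu\in\{n-d+1,\dots,n\}$. By (4.3), all its margins are positive at time $t$, except possibly that of $n$ over $n-d$ when $t<t_n+4K$. Together with Step 2, this accounts for every label and proves (a) at time $t$. ∎

All nearby games have payoffs in $[-1-4\alpha,2\alpha]$. Map this interval affinely onto $[0,1]$, which does not change the process. Put $h_\pm=\log(1+\theta\pm7\alpha\theta)$.

**LEMMA 7.** *After this normalization, under* (P1),

$$\liminf\bar a_T\ge1-\left(2d-\tfrac32\right)h_+-\frac{h_+}{h_-}e^{2h_-}\left(\frac1{Mh_-}+e^{-Mh_-/8}\right)-O(\alpha),$$

*and under* (P2),

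$$\liminf r^1_t\ge\tfrac12\left(1-3h_+-e^{-(M/8-2)h_-}\right)-O(\alpha).$$

*The implied constants are absolute.*

*Proof.* Let $tF^i(t)$ be the number of stages before $t$ at which Player $i$'s move would be penalized against the opponent's move at stage $t$. Before normalization, an unlabeled clock action earns at least $-2\alpha$. Every payoff is at most $2\alpha$, and a penalized one is at most $2\alpha-1$. Hence

$$r^i_T\ge T^{-2}\sum_{t\le T}tF^i(t)-O(\alpha).\tag{4.5}$$

Dividing by $T$, summing, and exchanging the order of summation gives

$$\sum_{t\le T}\frac{r^i_t}t\ge\frac12\sum_{t\le T}\frac{F^i(t)}t-O(\alpha\log T)-O(1).\tag{4.6}$$

Call a stage *regular* if both players use labels and it is not among the first $5K$ stages of its epoch. The other stages have upper density, and hence upper logarithmic density, at most $4\alpha$. At a regular stage of epoch $n$, the levels lie in $\{n-d+1,\dots,n\}$.

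Let $n\equiv p\pmod M$ with $1\le p\le M$. Put $R=\min(p,M/8)-2$ under (P1), and $R=M/8-2$ under (P2). For a player subject to penalties, a regular move of epoch $n'$ is penalized against a regular move of epoch $n$ whenever $2d-1\le n-n'\le R$. By Lemma 6(b), at a regular stage $t$ of epoch $n$,

$$F^i(t)\ge1-\log(t/t_n)-(2d-2)h_+-e^{-Rh_-}-4\alpha-o(1).$$

Since $\log(t/t_n)\le h_++o(1)$, inequality (4.5) proves the assertion for (P2).

For (P1), average with weights $1/t$ over $M$ consecutive epochs. Up to $o(1)$, each epoch has weight between $h_-$ and $h_+$, and the mean of $\log(t/t_n)$ is at most $h_+/2$. Also,

$$\sum_{p=1}^Me^{-Rh_-}\le e^{2h_-}\left(1/h_-+Me^{-Mh_-/8}\right).$$

Now apply (4.6) to both players. ∎

**THEOREM C.** *For every large $m$ there is a symmetric ordinal potential game, with payoffs in $[0,1]$ and at most $m$ strategies per player, and a first move from which all best replies are unique and*

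$$\liminf\bar a_T\ge1-(1+o(1))\sqrt{2/m}.$$

*Thus the constant in Theorem A is best possible.*

*Proof.* Let $M$ be the largest multiple of 16 not exceeding $m-2$. Use $d=1$, scheme (P1), and Lemma 3, with $\alpha=1/M$ and $\theta=\sqrt{2/M}$. Then $1/\beta$ is bounded by a power of $M$, whereas $(1+\theta/2)^{-M/8}$ is exponentially small in $\sqrt M$. So (4.1) holds for large $m$.

Choose a game from Lemma 5. Ties between best replies occur only on countably many hyperplanes of payoff matrices, which we avoid. Since $h_\pm=(1+o(1))\theta$, Lemma 7 gives

$$\liminf\bar a_T\ge1-(1+o(1))\left(\frac\theta2+\frac1{M\theta}\right)=1-(1+o(1))\sqrt{2/m}.\qquad∎$$

**THEOREM D.** *For every $\varepsilon>0$ there is a nonempty open set of bimatrix games, all with payoffs in $[0,1]$ and an ordinal potential, and a first move from which every fictitious play process satisfies*

$$\liminf r^1_t>\tfrac12-\varepsilon.$$

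*There is also such an open set and first move for which $\liminf\bar a_T>1-\varepsilon$.*

*Proof.* Fix $\alpha$ and $\theta$ small relative to $\varepsilon$. Take $d=2$ and the clock of Lemma 4. As $M\to\infty$, the number $1/\beta$ grows polynomially, so (4.1) eventually holds. The terms involving $M$ in Lemma 7 tend to zero. Apply Lemmas 5 and 7, with (P2) for the first assertion and (P1) for the second. ∎

By Conitzer's bound [4], neither constant in Theorem D can be increased.

## 5. REMARKS

(1) *First moves.* The lower bounds cannot hold from every first move. An ordinal potential game without payoff ties has a strict equilibrium, and fictitious play that starts there stays there.

(2) *Initial beliefs.* The starting strategies can be replaced by weighted initial beliefs. Delete them, and choose the example so that the remaining square payoff matrices are invertible. The scores produced by the opponent's first move are then a linear combination of those produced by his remaining strategies. Each remaining strategy is played infinitely often. So adding the counts at a late stage to the coefficients of this combination gives positive weights. Fictitious play started from these weights reproduces the rest of the process, with the same limiting regrets.

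(3) *The constant in Theorem B.* Theorems B and D place the supremum of $\liminf a_t$ over ordinal potential games between $1/2$ and $15/16$. We have not determined it. Through Lemma 2, the question resembles that of maximizing the lower edge density of a graph on the positive integers with no long increasing path, studied by Dudek and Rödl [5].

## REFERENCES

1. U. Berger, Brown's original fictitious play, *J. Econ. Theory* **135** (2007), 572–578.
2. U. Berger, Two more classes of games with the continuous-time fictitious play property, *Games Econ. Behavior* **60** (2007), 247–261.
3. G. W. Brown, Iterative solution of games by fictitious play, *in* "Activity Analysis of Production and Allocation," Wiley, New York, 1951.
4. V. Conitzer, Approximation guarantees for fictitious play, *in* "Proceedings of the 47th Annual Allerton Conference on Communication, Control, and Computing," 2009.
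5. A. Dudek and V. Rödl, On the Turán properties of infinite graphs, *Electron. J. Combin.* **15** (2008), R47.
6. D. P. Foster and H. P. Young, On the nonconvergence of fictitious play in coordination games, *Games Econ. Behavior* **25** (1998), 79–96.
7. P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre, On the approximation performance of fictitious play in finite games, *Int. J. Game Theory* **42** (2013), 1059–1083; arXiv:1103.1040.
8. D. Monderer and A. Sela, Fictitious play and no-cycling conditions, mimeo, 1997.
9. D. Monderer and L. S. Shapley, Fictitious play property for games with identical interests, *J. Econ. Theory* **68** (1996), 258–265.
10. D. Monderer and L. S. Shapley, Potential games, *Games Econ. Behavior* **14** (1996), 124–143.
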